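# A short proof of the maxiset theorem for vertical block thresholding estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Autin, Freyermuth and von Sachs determined the maxiset of each estimator in the Vertical Block Thresholding family and deduced that the Hard Tree estimator is its ideal member. We give a short, self-contained proof. A scalar convexity inequality shows that the selected tree is monotone in the data, the threshold and the exponent simultaneously. On a single event of high probability the random tree therefore lies between two deterministic trees, and both implications of the theorem follow from the resulting two-sided bound on the risk. A small addition lowers the requirement on the threshold constant from $m\ge4\sqrt3$ to $m>2$.

**AMS 2000 subject classifications:** 62G05, 62G20, 41A25, 42C40.

**Keywords and phrases:** Besov spaces, CART, convexity, maxiset, tree structure, wavelet thresholding.

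## 1. Introduction

The large wavelet coefficients of a signal tend to line up along branches of the dyadic tree. Tree-structured estimators exploit this by retaining a coefficient only together with its ancestors. Two examples are the CART-like estimator of Donoho [10] and the Hard Tree estimator of Autin [1]. Autin, Freyermuth and von Sachs [4] placed them, as $p=2$ and $p=\infty$, in a family $(\hat f_p)_{1\le p\le\infty}$ called *Vertical Block Thresholding* (VBT). Their main theorem identifies the maxiset of each $\hat f_p$, and its corollary is that $p=\infty$ gives the largest one.

The proof in [4] first characterizes the surviving blocks by an exchange argument on subtrees (Lemma 8.3 there) and derives a perturbation result (Lemma 8.4). It counts the selected nodes by slicing the block means and comparing the leaves obtained at different thresholds (Lemma 8.2). Each implication then has its own decomposition into three terms. The corollary requires a further induction on blocks (Lemma 8.1).

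The case $p=\infty$ had been treated in [1]. For penalized least squares, the setting of $p=2$, Autin, Le Pennec, Loubes and Rivoirard [5] characterize maxisets through a deterministic approximation error, using Massart's oracle inequality. Maxiset theorems also exist for abstract classes of rules (see [2, 3]), but they leave their hypotheses to be checked for the rule at hand. We know of no proof for the whole VBT family that avoids the analysis of blocks in [4].

The difficulty in that analysis is that the blocks change shape when the data, the threshold or $p$ changes. We never compare blocks. Each one is replaced by a number, and these numbers obey a monotone recursion. One convexity inequality then gives a comparison principle (Proposition 3.1) that replaces Lemmas 8.1, 8.3 and 8.4 of [4] together. It yields a single two-sided risk bound in place of the two decompositions. The counting reduces to a one-step inequality between the thresholds $\lambda$ and $2\lambda$.

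Several ingredients are borrowed. For $p=2$ the recursion is that of CART pruning [7, 10]. The convex functions we feed into it are the Box–Cox transforms [6]. Treating the noise as a bounded perturbation on one event goes back to Donoho [9] and Donoho, Johnstone, Kerkyacharian and Picard [11]. Counting ancestors of large coefficients over dyadic thresholds is the idea of [1, Proposition 5.2] and [4, Lemma 8.2], which we only shorten. No result from these papers is used in the proofs.

Sections 2 to 4 describe the model, the estimators and the maxiset approach. The results are stated in Section 5 and commented on in Section 6. Section 7 contains the proofs.

## 2. Model and background

### 2.1. Wavelet setting and model

Let $\{\phi,\psi_u\}$ be a periodized orthonormal wavelet basis of $L_2([0,1])$, indexed by the nodes $u=(j,k)$ with $j\ge0$ and $0\le k<2^j$. For $f=\alpha\phi+\sum_u\theta_u\psi_u\in L_2([0,1])$, the observations are
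$$
\hat\alpha=\alpha+\epsilon\xi,\qquad \hat\theta_u=\theta_u+\epsilon\xi_u,
$$
where $0<\epsilon<1$ and $\xi,\xi_u$ are independent standard Gaussian variables. The threshold is $\lambda_\epsilon=m\epsilon\sqrt{\log(1/\epsilon)}$, with $m>0$ fixed.

For $\lambda>0$, let $j_\lambda$ be the least integer $j\ge0$ with $2^{-j}\le\lambda^2$, and let $\Lambda_\lambda=\{(j,k):j<j_\lambda\}$. This set shrinks as $\lambda$ grows, is empty for $\lambda\ge1$, and has cardinality
$$
|\Lambda_\lambda|=2^{j_\lambda}-1\le2\lambda^{-2}. \tag{1}
$$

### 2.2. Tree-structured wavelet estimators

The children of $(j,k)$ are $(j+1,2k)$ and $(j+1,2k+1)$. Each node counts among its own ancestors and descendants, and $\mathcal P(u)$ denotes the set of ancestors of $u$. Thus $|\mathcal P(u)|\le j_\lambda$ for $u\in\Lambda_\lambda$. A *tree* is a set of nodes, possibly empty, that contains the ancestors of all its elements. A tree-structured estimator has the form $\hat\alpha\phi+\sum_{u\in\mathcal T}\hat\theta_u\psi_u$, where the tree $\mathcal T$ is chosen from the data.

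## 3. Vertical block thresholding estimators

For a real sequence $x=(x_u)$ and a finite nonempty set of nodes $\mathcal F$, write
$$
\|x/\mathcal F\|_p=\Big(\frac1{|\mathcal F|}\sum_{v\in\mathcal F}|x_v|^p\Big)^{1/p}\quad(1\le p<\infty),\qquad 
\|x/\mathcal F\|_\infty=\max_{v\in\mathcal F}|x_v|.
$$

**Definition 3.1** ([4])**.** Fix $x$, $\lambda>0$ and $1\le p\le\infty$. Going from the finest level of $\Lambda_\lambda$ to the root, let the block $\mathcal F_u$ consist of $u$ and the blocks of its surviving children in $\Lambda_\lambda$, and say that $u$ *survives* if $\|x/\mathcal F_u\|_p>\lambda$. The selected tree and the VBT estimator are
$$
\mathcal T^p_\lambda(x)=\{u\in\Lambda_\lambda:\text{ all nodes of }\mathcal P(u)\text{ survive}\},\qquad
\hat f_p=\hat\alpha\phi+\sum_{u\in\mathcal T^p_{\lambda_\epsilon}(\hat\theta)}\hat\theta_u\psi_u .
$$

A mean is at most the maximum, so
$$
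\text{every }u\in\mathcal T^p_\lambda(x)\text{ has a descendant }v\in\Lambda_\lambda\text{ with }|x_v|>\lambda. \tag{2}
$$
Apart from (2), the main theorem uses only the following property of these trees.

**Proposition 3.1** (Comparison principle)**.** *Let $1\le p\le q\le\infty$ and $0<\mu\le\lambda$. If $|x_u-y_u|\le\lambda-\mu$ for all $u\in\Lambda_\lambda$, then*
$$
\mathcal T^p_\lambda(x)\subseteq\mathcal T^q_\mu(y).
$$

## 4. Maxiset approach

Following Cohen, DeVore, Kerkyacharian and Picard [8], one judges an estimator by the set of functions that it recovers at a prescribed rate $(v_\epsilon)$. Fix any $\epsilon_0\in(0,1)$ and put
$$
MS\big(\hat f,(v_\epsilon)\big)=\Big\{f\in L_2([0,1]):\ \sup_{0<\epsilon\le\epsilon_0}v_\epsilon^{-1}\,\mathbb E\|\hat f-f\|_2^2<\infty\Big\}.
$$
Our rates are powers of $\lambda_\epsilon$. On compact subsets of $(0,1)$, $\lambda_\epsilon$ is bounded away from zero, and the risk of $\hat f_p$, which is at most $\|f\|_2^2+\epsilon^2(1+|\Lambda_{\lambda_\epsilon}|)$, is bounded. Whatever $\epsilon_0$ is, membership in the maxiset therefore means that the risk is $O(v_\epsilon)$ as $\epsilon\to0$.

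**Remark 4.1.** In [4] the supremum is printed over $0<\epsilon<1$, while the proof treats small $\epsilon$. A neighbourhood of $1$ has to be excluded: as $\epsilon\uparrow1$, $\lambda_\epsilon$ tends to $0$ while the risk is at least $\epsilon^2$ for every $f$.

## 5. Main results

Throughout, $s>0$ and $r=2/(1+2s)$, so that $2-r=4s/(1+2s)$.

### 5.1. Functional spaces

**Definition 5.1.** For $0<\beta<1/2$ and $1\le p\le\infty$, the spaces $\mathcal B^\beta_{2,\infty}$ and $W_{r,p}$ consist of the $f\in L_2([0,1])$ satisfying, respectively,
$$
\sup_{J\ge0}2^{2\beta J}\sum_{j\ge J}\sum_k\theta_{jk}^2<\infty
\qquad\text{and}\qquad
\sup_{0<\lambda<1}\lambda^{r-2}\sum_{u\in\Lambda_\lambda\setminus\mathcal T^p_\lambda(\theta)}\theta_u^2<\infty .
$$

These are the spaces of [4, Definitions 5.1 and 5.2]. We handle both through the energy discarded in the absence of noise,
$$
b_p(\lambda):=\sum_{u\notin\mathcal T^p_\lambda(\theta)}\theta_u^2
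=\sum_{j\ge j_\lambda}\sum_k\theta_{jk}^2+\sum_{u\in\Lambda_\lambda\setminus\mathcal T^p_\lambda(\theta)}\theta_u^2 .
$$
As $\lambda$ runs over $(0,1)$, $j_\lambda$ takes every positive integer value, and $\lambda^{2-r}$ stays within a factor $2$ of $2^{-2sj_\lambda/(1+2s)}$. Hence
$$
f\in\mathcal B^{\frac s{1+2s}}_{2,\infty}\cap W_{r,p}
\iff \sup_{\lambda>0}\lambda^{r-2}b_p(\lambda)<\infty, \tag{3}
$$
where only small $\lambda$ matter on the right, because $b_p\le\|f\|_2^2$.

### 5.2. Maxiset results

**Theorem 5.1** ([4, Theorem 5.1])**.** *For all $s>0$, $1\le p\le\infty$ and $m\ge4\sqrt3$,*
$$
MS\Big(\hat f_p,\big(\lambda_\epsilon^{\frac{4s}{1+2s}}\big)\Big)=\mathcal B^{\frac s{1+2s}}_{2,\infty}\cap W_{\frac2{1+2s},p}.
$$

**Corollary 5.1** ([4, Corollary 5.1])**.** *These maxisets are nondecreasing in $p$. In particular, $\hat f_\infty$ has the largest maxiset in the VBT family.*

*Proof.* Proposition 3.1 with $x=y=\theta$ and $\mu=\lambda$ gives $b_q\le b_p$ for $p\le q$. Now use (3). □

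The next statement is a complement and is not needed for the two results above.

**Proposition 5.1.** *Theorem 5.1 and Corollary 5.1 hold for every $m>2$. For each $0<m<2$, the conclusion of Theorem 5.1 fails when $p=\infty$ and $s$ is large enough.*

## 6. Conclusions

The maxiset of $\hat f_p$ is the set of functions that the same rule approximates at the required rate when there is no noise. The reason is that a uniformly small change in the data can be absorbed by a change of threshold. The exponent $p$ enters only through the choice of a convex function, and the ordering of these functions is what makes $p=\infty$ ideal. The argument also gives the explicit non-asymptotic bound (7) below, and it nowhere uses the independence of the noise variables.

## 7. Appendix

### 7.1. Proof of Proposition 3.1

For $p<\infty$ let
$$
h_p(t)=\frac{|t|^p-1}{p}=\int_1^{|t|}z^{p-1}\,dz .
$$
The integral shows that $h_p(t)$ is nondecreasing in $p$. Its limit $h_\infty$ equals $0$ on $[-1,1]$ and $+\infty$ elsewhere. For every $1\le p\le\infty$, the function $h_p$ is convex, and it is nonpositive on $[-1,1]$.

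Run the rule with $(x,\lambda,p)$ and set $G_u=\sum_{v\in\mathcal F_u}\lambda h_p(x_v/\lambda)\in(-\infty,+\infty]$. Whether $p$ is finite or infinite, $u$ survives exactly when $G_u>0$. The definition of the blocks therefore gives
$$
G_u=\lambda h_p(x_u/\lambda)+\sum_{v\in\Lambda_\lambda,\ v\text{ child of }u}\max(G_v,0). \tag{4}
$$
Define $G'_u$ in the same way from $(y,\mu,q)$.

For $u\in\Lambda_\lambda$, write $x_u=y_u+(\lambda-\mu)w$ with $|w|\le1$. By convexity,
$$
\lambda h_p(x_u/\lambda)\le\mu h_p(y_u/\mu)+(\lambda-\mu)h_p(w)\le\mu h_q(y_u/\mu).
$$
Also $\Lambda_\lambda\subseteq\Lambda_\mu$, and additional children contribute nonnegative terms to (4). Induction from the finest level of $\Lambda_\lambda$ gives $G_u\le G'_u$ on $\Lambda_\lambda$. So every node that survives in the first run survives in the second. □

### 7.2. Proof of the maxiset theorem

In this subsection we write $\mathcal T_\lambda=\mathcal T^p_\lambda(\theta)$ and $b=b_p$.

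#### 7.2.1. A counting lemma

**Lemma 7.1.** *If $b(\lambda)\le K\lambda^{2-r}$ for all $\lambda>0$, then $|\mathcal T_\lambda|\le\frac{4K}{2^r-1}\,j_\lambda\lambda^{-r}$ for all $\lambda>0$.*

*Proof.* By (2), each $u\in\mathcal T_\lambda\setminus\mathcal T_{2\lambda}$ is an ancestor of some $v\in\Lambda_\lambda$ with $|\theta_v|>\lambda$. Since $\mathcal T_{2\lambda}$ is a tree, $v\notin\mathcal T_{2\lambda}$. There are at most $\lambda^{-2}b(2\lambda)$ such nodes $v$, each with at most $j_\lambda$ ancestors. Hence
$$
|\mathcal T_\lambda|\le|\mathcal T_{2\lambda}|+j_\lambda\lambda^{-2}b(2\lambda)\le|\mathcal T_{2\lambda}|+4Kj_\lambda(2\lambda)^{-r}.
$$
Iterate, using $j_{2^n\lambda}\le j_\lambda$ and the fact that $\mathcal T_{2^n\lambda}=\emptyset$ once $2^n\lambda\ge1$. □

#### 7.2.2. Proof of Theorem 5.1

Let $\epsilon\le1/2$, $\lambda=\lambda_\epsilon$ and $\hat{\mathcal T}=\mathcal T^p_\lambda(\hat\theta)$. By Parseval's identity,
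$$
\|\hat f_p-f\|_2^2=\epsilon^2\xi^2+\sum_{u\notin\hat{\mathcal T}}\theta_u^2+\epsilon^2\sum_{u\in\hat{\mathcal T}}\xi_u^2 . \tag{5}
$$
On the event $\Omega=\{\epsilon|\xi_u|\le\lambda/2\text{ for all }u\in\Lambda_\lambda\}$, two applications of Proposition 3.1 give
$$
\mathcal T_{2\lambda}\subseteq\hat{\mathcal T}\subseteq\mathcal T_{\lambda/2}. \tag{6}
$$

Since $\lambda\ge2\epsilon$, (1) gives $|\Lambda_\lambda|\le\epsilon^{-2}/2$. The tail bound $\mathbb P(|\xi|>t)\le2e^{-t^2/2}$ and $m^2\ge48$ then give
$$
\mathbb P(\Omega^c)\le2|\Lambda_\lambda|\,\epsilon^{m^2/8}\le\epsilon^4 .
$$
By the Cauchy–Schwarz inequality, $\mathbb E[\xi_u^2\mathbf 1_{\Omega^c}]\le\sqrt3\,\epsilon^2$. So the event $\Omega^c$ contributes at most
$$
\epsilon^4\|f\|_2^2+\sqrt3\,\epsilon^4|\Lambda_\lambda|\le\epsilon^2(\|f\|_2^2+1)
$$
to the expectation of the two sums in (5). Using (6) on $\Omega$, we obtain
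$$
(1-\epsilon^4)\,b(\lambda/2)\ \le\ \mathbb E\|\hat f_p-f\|_2^2\ \le\ b(2\lambda)+\epsilon^2\big(|\mathcal T_{\lambda/2}|+\|f\|_2^2+2\big). \tag{7}
$$

$\Longrightarrow$ Suppose that the risk is $O(\lambda_\epsilon^{2-r})$. By continuity, $\lambda_\epsilon/2$ takes all sufficiently small positive values. The lower bound in (7) thus gives $b(t)=O(t^{2-r})$ as $t\to0$, which is the condition in (3).

$\Longleftarrow$ Suppose that the condition in (3) holds. Since $\epsilon^2j_{\lambda/2}=O(\epsilon^2\log(1/\epsilon))=O(\lambda^2)$, Lemma 7.1 gives $\epsilon^2|\mathcal T_{\lambda/2}|=O(\lambda^{2-r})$. The terms $b(2\lambda)$ and $\epsilon^2$ are also $O(\lambda^{2-r})$, hence so is the upper bound in (7). □

### 7.3. Proof of Proposition 5.1

Let $m>2$. Fix $c\in(2/m,1)$ and put $\kappa=c^2m^2/4>1$. Keep the notation $\lambda$ and $\hat{\mathcal T}$, and set $\mu=(1-c)\lambda$. Take $\epsilon\le1/e$, so that again $|\Lambda_\lambda|\le\epsilon^{-2}/2$.

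Each event $A_v=\{\epsilon|\xi_v|>c\lambda\}$, $v\in\Lambda_\lambda$, has probability at most $2\epsilon^{2\kappa}$. If none occurs, then $\hat{\mathcal T}\subseteq\mathcal T^p_\mu(\theta)$ by Proposition 3.1. The risk is thus at least $(1-\epsilon^{2\kappa-2})\,b_p(\mu)$, and the implication $\Longrightarrow$ follows as before.

Conversely, assume the condition in (3). With probability at least $1-\epsilon^6$, we have $\epsilon|\xi_u|\le2\lambda$ on $\Lambda_\lambda$, and then $\mathcal T^p_{3\lambda}(\theta)\subseteq\hat{\mathcal T}$. So the first sum in (5) has expectation at most $b_p(3\lambda)+\epsilon^6\|f\|_2^2=O(\lambda^{2-r})$.

For the second sum, let $u\in\hat{\mathcal T}$ and take a descendant $v$ as in (2). Either $A_v$ occurs or $|\theta_v|>\mu$. In the latter case, the recursion (4) for $(\theta,\mu,\infty)$ gives the value $+\infty$ at every ancestor of $v$, so $u\in\mathcal T^\infty_\mu(\theta)$. Therefore
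$$
\epsilon^2\,\mathbb E\sum_{u\in\hat{\mathcal T}}\xi_u^2\le\epsilon^2|\mathcal T^\infty_\mu(\theta)|+\epsilon^2\sum_{v\in\Lambda_\lambda}\sum_{u\in\mathcal P(v)}\mathbb E[\xi_u^2\mathbf 1_{A_v}].
$$
The first term is $O(\lambda^{2-r})$ by Lemma 7.1, since $b_\infty\le b_p$. By Hölder's inequality, $\mathbb E[\xi_u^2\mathbf 1_{A_v}]\le C_\kappa\mathbb P(A_v)^{1/\kappa}=O(\epsilon^2)$, so the second term is $O(\epsilon^2j_\lambda)=O(\lambda^2)$. This proves the theorem, and hence its corollary, for $m>2$.

Finally, let $m<2$, $p=\infty$ and $f=0$, which satisfies (3). Every $u\in\Lambda_\lambda$ with $\epsilon|\xi_u|>\lambda$ is selected, so the risk is at least
$$
\lambda^2|\Lambda_\lambda|\,\mathbb P(\epsilon|\xi|>\lambda)=\epsilon^{m^2/2+o(1)}.
$$
This is not $O(\lambda_\epsilon^{4s/(1+2s)})$ when $4s/(1+2s)>m^2/2$, which holds for large $s$. □

## References

[1] Autin, F. (2008). On the performances of a new thresholding procedure using tree structure. *Electronic Journal of Statistics*, **2**, 412–431.

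[2] Autin, F. (2008). Maxisets for $\mu$-thresholding rules. *Test*, **17**(2), 332–349.

[3] Autin, F., Claeskens, G. and Freyermuth, J.-M. (2015). Asymptotic performance of projection estimators in standard and hyperbolic wavelet bases. *Electronic Journal of Statistics*, **9**, 1852–1883.

[4] Autin, F., Freyermuth, J.-M. and von Sachs, R. (2011). Ideal denoising within a family of tree-structured wavelet estimators. *Electronic Journal of Statistics*, **5**, 829–855.

[5] Autin, F., Le Pennec, E., Loubes, J.-M. and Rivoirard, V. (2010). Maxisets for model selection. *Constructive Approximation*, **31**, 195–229.

[6] Box, G.E.P. and Cox, D.R. (1964). An analysis of transformations. *Journal of the Royal Statistical Society, Series B*, **26**(2), 211–252.

[7] Breiman, L., Friedman, J.H., Olshen, R.A. and Stone, C.J. (1984). *Classification and Regression Trees*. Wadsworth, Belmont.

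[8] Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Applied and Computational Harmonic Analysis*, **11**, 167–191.

[9] Donoho, D.L. (1995). De-noising by soft-thresholding. *IEEE Transactions on Information Theory*, **41**(3), 613–627.

[10] Donoho, D.L. (1997). CART and best-ortho-basis: a connection. *Annals of Statistics*, **25**(5), 1870–1911.

[11] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *Journal of the Royal Statistical Society, Series B*, **57**(2), 301–369.
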